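# The Worst-Case Loss of Superposition Coding and Binning in Single-Helper Dispersive Information Routing Is Linear in the Number of Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dispersive information routing, each source sends a separate packet to each subset of $M$ sinks, and the requested sources must be delivered losslessly at the least total link cost. Viswanatha, Akyol and Rose gave a general achievable region based on superposition coding and binning. They proved it optimal without helpers, and for a two-sink network with one helper. We ask by what factor its cost can be improved when there is one helper and a sink may request several sources. For every $M\ge2$, the worst-case factor lies between $M/2$ and $M$. The lower bound comes from an explicit tree network in which each sink requests two sources, and it persists under every fixed multi-letter extension of the region. The factor $M/2$ is exact in the following limit: the helper's source is fixed, each sink requests a function of that source and a freely available noisy copy of that function, and the noise vanishes. The converse shows that, in this limit, two sinks can share nothing beyond the Gács–Körner common part of their demands, to first order.

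## I. Introduction

When correlated sources are carried by a network of plain routers, the choice of code interacts with the choice of routes. Dispersive information routing (DIR), introduced by Viswanatha, Akyol and Rose [1], separates the two. Each source forms one packet for every subset of sinks, and each packet follows a cheapest tree. What remains is a source coding problem with a linear cost.

A source that sends to a sink which does not request it is a *helper*. Without helpers, [1] determines the minimum cost. With helpers, it gives a general achievable region and proves it tight for one network with a single helper and two sinks. Its counterexample to general tightness is the Körner–Marton problem [2], where one sink has two helpers. This leaves open how good the region is when all the help comes from one encoder.

Let $C^*$ be the minimum cost and $\hat C$ the least cost in the region of [1]. We prove three results for $M\ge2$ sinks.

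1. There are single-helper networks, with two requested sources per sink, on which $\hat C/C^*$ is arbitrarily close to $M/2$ (Theorem 1). On these networks the region gains almost nothing from the helper. The same sources give a factor approaching $M/2$ for the Unal–Wagner bound [3] on broadcasting with side information (Corollary 1).
2. Every single-helper network has $\hat C\le MC^*$ (Theorem 2). Hence the example is optimal within a factor of two.
3. Suppose each sink requests a function of the helper's source and a noisy copy of that function, and the copy is delivered at no cost. Fix the helper's source and let the noise vanish. Then $\hat C\le(M/2+o(1))C^*$, uniformly over all graphs (Theorem 3). The example belongs to this class, so the constant is exact there.

We do not determine the constant between $1/2$ and $1$ for general single-helper networks. The example separates $\hat C$ from $C^*$ only for $M\ge3$, so it does not conflict with the two-sink statements of [1].

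Section II reviews related work, and Section III explains the example for three sinks. Section IV gives the general setup and proves the lower bound on the loss. Section V proves the two upper bounds. The two main entropy inequalities are proved in the appendices.

## II. Prior Work

Lossless source networks with helpers were studied by Han and Kobayashi [4] and by Csiszár and Körner [5]. Cristescu et al. [6] combined Slepian–Wolf coding with minimum cost routing. DIR extends their model by allowing packets to be split.

With one encoder, one shared link and side information at the sinks, the problem becomes that of Heegard and Berger [7]. Achievable rates for many decoders were given by Timo, Chan and Grant [8] and improved by Unal and Wagner [3]. Matching converses are known in special cases, including products of degraded sources [9] and conditionally less noisy side information [10].

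Our code applies one parity-check matrix to several sequences, which is the idea of Körner and Marton [2]. Algebraic codes are known to improve on unstructured ones for three-receiver broadcast channels [11]. Other failures of single-letter coding appear in [12], and gains from long blocks in index coding appear in [13]. Syndrome decoding for broadcasting with noisy side information is studied in [14]. We know of no earlier bound on the worst-case loss of the region of [1]. The new part of Theorem 1 is the lower bound over all choices of its auxiliary variables.

Closest to Theorem 3 is the work of Prakash and Médard [15]. They broadcast sparse updates of linear functions to two receivers, using linear encoders and a worst-case error criterion. Their saving is governed by the intersection of two codes. Theorem 3 treats arbitrary functions and arbitrary encoders, and the Gács–Körner common part [16] takes the place of that intersection. Common parts are also used for network code design in [17].

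Our converse compares the code under several fictitious side informations, as the linear programming bound of [3] does. It uses the tensorization of the less noisy order [18] and comparison with erasure channels, as in [19]. The step that makes it tight is an average over geometrically spaced erasure probabilities.

## III. The Loss in a Simple Network

### A. Basic Notation

Alphabets are finite and logarithms are natural. Let $\mathcal K$ be the family of nonempty subsets of $\{1,\dots,M\}$, and let $J(j)=\{K\in\mathcal K:j\in K\}$.

A family $Q\subseteq\mathcal K$ is an *upset* if it contains every superset of each of its members. The empty family and each $J(j)$ are upsets. Unions and intersections of upsets are upsets.

For numbers $g_K$ and random variables $U_K$, we write $g(Q)=\sum_{K\in Q}g_K$ and $U_Q=(U_K)_{K\in Q}$. Markov chains are written $X\leftrightarrow Y\leftrightarrow Z$.

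### B. Illustrative Example: Three Sinks

This subsection gives intuition only. The helper observes independent fair bits $A$ and $B$. Three sinks want $A$, $B$ and $A\oplus B$. Each already holds its sequence, except for a small fraction $\varepsilon$ of erased positions that the helper does not know. Nearly all the cost lies on one link leaving the helper.

Let $\mathsf H$ be a parity-check matrix that corrects these erasures. The helper broadcasts $\mathsf HA^n$ and $\mathsf HB^n$. The third sink adds them and obtains the syndrome of its own sequence. The total rate is $2\varepsilon$ bits.

In the scheme of [1], a sink decodes every auxiliary codeword addressed to it. A codeword shared by the first two sinks must therefore be decodable from side information about $A$, and also from side information about $B$. At a rate of order $\varepsilon$, such a codeword says very little about $(A,B)$, and so repairs almost no erasures. This suggests that the sinks must be served separately, at total rate $3\varepsilon$.

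The argument cannot be made one codeword at a time. Let $N$ be another independent fair bit, and put
$$U_{\{1,2\}}=N,\qquad U_{\{1,3\}}=N\oplus A,\qquad U_{\{2,3\}}=N\oplus B .$$
Each variable is independent of the source, yet each sink can compute its demand from the two variables it receives. Lemma 1 below controls all such combinations.

## IV. General Setup

### A. Costs

The network is a connected undirected graph with nonnegative edge weights. Node $E_i$ observes a memoryless source $X_i$. Sink $S_j$ requests the sources indexed by $\Sigma_j$.

A code maps each block $X_i^n$ to one index for each $K\in\mathcal K$. That index has rate $R_{i,K}$ and is delivered to the sinks in $K$. Rates are achievable if every sink can recover its requested blocks with vanishing error probability.

Let $d(i,K)$ be the least weight of a tree joining $E_i$ to the sinks in $K$. It is nondecreasing in $K$. The cost of a rate tuple is $\sum_{i,K}d(i,K)R_{i,K}$, and $C^*$ is its infimum over achievable tuples.

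In a *single-helper network*, one source $X_0$ is requested by no sink and may send to any set of sinks. Every other source may send only to sinks that request it. Forbidden packets have rate zero.

### B. The Achievable Region

We restate Theorem 1 of [1]. Choose auxiliary variables $U_{i,K}$. The collection $U_{i,\mathcal K}$ is generated from $X_i$, independently for different $i$. In [1] this independence is imposed only on the variables that reach a common sink. Each constraint below involves the variables of one source or of one sink, so the two conventions give the same region.

Choose nonnegative codebook rates $R'_{i,K}$, codeword bin rates $R''_{i,K}$ and source bin rates $\tilde R_{i,K}$. The last are zero unless all sinks in $K$ request $X_i$. Put
$$g_{i,K}=H\big(U_{i,K}\,\big|\,(U_{i,K'})_{K'\supsetneq K}\big)-R'_{i,K}.$$

The conditions of [1] then take the following form. For every source $i$ and every upset $Q$,
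$$g_i(Q)\le H(U_{i,Q}\mid X_i).\tag{1}$$
For every sink $j$ and all upsets $Q_i\subseteq J(j)$,
$$\sum_i (R''_i+g_i)\big(J(j)\setminus Q_i\big)\ \ge\ H\big((U_{i,J(j)\setminus Q_i})_i\,\big|\,(U_{i,Q_i})_i\big).\tag{2}$$
For every sink $j$ and every $\Gamma\subseteq\Sigma_j$,
$$\sum_{i\in\Gamma}\tilde R_i(J(j))\ \ge\ H\big(X_\Gamma\,\big|\,X_{\Sigma_j\setminus\Gamma},(U_{i,J(j)})_i\big).\tag{3}$$

The region is the closed convex hull of the tuples with $R_{i,K}\ge R''_{i,K}+\tilde R_{i,K}$. Let $\hat C$ be the infimum of the cost over it. Since the cost is linear, taking the hull does not change this infimum. By [1], $C^*\le\hat C$.

Let $\hat C_\ell$ be the cost per letter obtained by applying the region to blocks of $\ell$ letters. Thus $\hat C_1=\hat C$.

### C. A Network with Loss $M/2$

Fix $M\ge2$, a prime power $q\ge M-1$, and numbers $0<\varepsilon<1$ and $0<w\le1$. Let $X_0=(A,B)$ be uniform on $\mathbb F_q^2$. Choose $M$ pairwise linearly independent vectors $(\alpha_j,\beta_j)\in\mathbb F_q^2$, and put
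$$X_j=\alpha_jA+\beta_jB,\qquad j=1,\dots,M.$$
Any two of these variables are independent and together determine $X_0$.

With probability $\varepsilon$, independently of $X_0$, all of $Y_1,\dots,Y_M$ equal an erasure symbol. Otherwise $Y_j=X_j$ for every $j$.

Node $E_0$ observes $X_0$, node $E_j$ observes $X_j$, and node $E_j'$ observes $Y_j$. Sink $S_j$ requests $(X_j,Y_j)$. The graph is the following tree.

| Edge | Weight |
|---|---|
| $E_0$ to a collector node | $1$ |
| collector to $S_j$ | $w$ |
| $E_j$ to $S_j$ | $1$ |
| $E_j'$ to $S_j$ | $0$ |

**Theorem 1.** *For this network and every $\ell\ge1$,*
$$2\le\frac{C^*}{\varepsilon\log q}\le2(1+Mw),\qquad 
\frac{M}{1+(M-1)\ell\varepsilon/w}\le\frac{\hat C_\ell}{\varepsilon\log q}\le M .$$
*The bounds hold when $E_0$ is the only helper, and also when every source may send to every sink.*

*Remark 1.* If $\ell\varepsilon\le1$ and $w=\sqrt{\ell\varepsilon}$, then
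$$\frac{\hat C_\ell}{C^*}\ \ge\ \frac{M}{2}\big(1+M\sqrt{\ell\varepsilon}\big)^{-2}.$$
For each fixed $\ell$, the right side tends to $M/2$ as $\varepsilon\to0$. For $M=3$, $q=2$, $w=10^{-2}$ and $\varepsilon=10^{-4}$, the theorem gives $C^*\le2.06\,\varepsilon$ bits and $\hat C\ge2.94\,\varepsilon$ bits.

*Remark 2.* The good code sends a single helper packet to all sinks. Thus a linear code with no packet splitting can beat the whole region of [1] by a factor approaching $M/2$.

The proof rests on the following lemma. In it, all variables stand for blocks of $\ell$ letters, $X=X_0^\ell$, and $Y=(Y_1,\dots,Y_M)$. Split $J(j)$ into
$$D_j=\{K:\min K=j\},\qquad P_j=J(j)\setminus D_j=\bigcup_{i<j}\big(J(i)\cap J(j)\big).$$
The families $D_j$ partition $\mathcal K$, and each $P_j$ is an upset.

**Lemma 1.** *Let $U_{\mathcal K}\leftrightarrow X\leftrightarrow Y$. Let real numbers $g_K$ satisfy $g(Q)\le H(U_Q|X)$ for every upset $Q$. Define*
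$$a_j=H(U_{J(j)}|X_j)-g(J(j)),\qquad b_j=H(X_j,U_{D_j}|U_{P_j},Y)-g(D_j).$$
*Then*
$$\sum_j b_j\ \ge\ \ell\varepsilon\Big(M\log q-(M-1)\sum_j a_j\Big).$$

The lemma is proved in Appendix A.

*Proof of Theorem 1.* The upper bounds below use only packets allowed in the single-helper model. The lower bounds allow all packets. Call $E_0,\dots,E_M$ *remote* nodes and $E'_1,\dots,E'_M$ *local* nodes. Every packet from a remote node costs at least $1$ per unit of rate.

*Bounds on $C^*$.* Each $E'_j$ sends $Y_j^n$ to $S_j$ at no cost. Fix $\gamma>0$ and let $m=\lceil n(\varepsilon+\gamma)\rceil$. The helper sends $(\mathsf HA^n,\mathsf HB^n)$ to all sinks, where $\mathsf H\in\mathbb F_q^{m\times n}$.

Sink $j$ forms $\mathsf HX_j^n$. It recovers $X_j^n$ whenever the columns of $\mathsf H$ at the erased positions are linearly independent. For a uniformly random $\mathsf H$, any $k$ given columns are dependent with probability at most $q^{k-m}$. With probability tending to one there are at most $n(\varepsilon+\gamma/2)$ erasures. Hence some sequence of matrices has vanishing error probability. Letting $\gamma\to0$ gives $C^*\le2(1+Mw)\varepsilon\log q$.

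Conversely, the remote packets and $Y_1^n,\dots,Y_M^n$ determine $(X_1^n,X_2^n)$ with high probability. By Fano's inequality, the total remote rate is at least $H(X_0|Y_1,\dots,Y_M)=2\varepsilon\log q$.

*Upper bound on $\hat C_\ell$.* Take all auxiliary variables constant and all $R'$, $R''$ zero. Let $E'_j$ send at rate $H(Y_j)$ per letter, and let $E_j$ send at rate $H(X_j|Y_j)=\varepsilon\log q$ per letter. This satisfies (3) and costs $M\varepsilon\log q$.

*Lower bound on $\hat C_\ell$.* Take any solution of (1)–(3) for blocks of $\ell$ letters, and let $C$ be its cost per block. Merge the remote nodes:
$$U_K=(U_{i,K})_{i=0}^M,\qquad g_K=\sum_{i=0}^Mg_{i,K},\qquad r_K=\sum_{i=0}^MR''_{i,K}.$$
All remote sources are functions of $X$. So (1) gives
$$g(Q)\le\sum_{i=0}^M H(U_{i,Q}|X_i)=H(U_Q|X),$$
and Lemma 1 applies. We claim that
$$C\ge\sum_jb_j,\qquad C\ge w\sum_ja_j.\tag{4}$$

For the first claim, use (2) at sink $j$ with $Q_i=P_j$ for the remote nodes and $Q_i=J(j)$ for the local nodes. Also use (3) for the source $X_j$ alone. Condition both right sides further on $Y$. Given $Y$, the local auxiliary variables are independent of $(X,U_{\mathcal K})$, so they drop out. We obtain
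$$r(D_j)+g(D_j)\ge H(U_{D_j}|U_{P_j},Y),\qquad \tilde R_{j,\{j\}}\ge H(X_j|U_{J(j)},Y).$$
Adding gives $r(D_j)+\tilde R_{j,\{j\}}\ge b_j$. The sum of the left sides over $j$ is at most the total remote rate, which is at most $C$.

For the second claim, let $\rho_j$ be the total rate reaching $S_j$ from nodes other than $E'_j$. A packet costs at least $w$ per unit of rate for each $j$ such that it is counted in $\rho_j$. Hence $C\ge w\sum_j\rho_j$.

Let $V_{ij}$ be the collection of auxiliary variables that $E'_i$ addresses to $S_j$. Use (2) with $Q_i=J(j)$ for $E'_j$ and $Q_i=\varnothing$ for all other nodes. Bound the $g$-terms of the other local nodes by (1). This gives
$$\begin{aligned}
\rho_j+g(J(j))+\sum_{i\ne j}H(V_{ij}|Y_i)
&\ge H\big(U_{J(j)},(V_{ij})_{i\ne j}\,\big|\,V_{jj}\big)\\
&\ge H(U_{J(j)}|X_j)+\sum_{i\ne j}H(V_{ij}|Y_i).
\end{aligned}$$
The last step uses $V_{jj}\leftrightarrow X_j\leftrightarrow U_{J(j)}$ and the independent generation of each $V_{ij}$ from $Y_i$. Thus $\rho_j\ge a_j$, which proves (4).

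Lemma 1 and (4) give $C\ge\ell\varepsilon M\log q-\ell\varepsilon(M-1)C/w$. Rearranging and dividing by $\ell$ completes the proof. ∎

### D. The Unal–Wagner Bound

Suppose one encoder observes $X_0$ and broadcasts one message. Decoder $j$ holds $Y_j$ and must recover $X_j$.

At zero Hamming distortion, Theorem 1 of [3] achieves the rate $\sum_KR_K$ under the following conditions. There are variables $U_{\mathcal K}\leftrightarrow X_0\leftrightarrow Y$ such that $(U_{J(j)},Y_j)$ determines $X_j$ for each $j$. There are also an ordering of $\mathcal K$ and numbers $R_K,R'_K\ge0$ such that
$$R_K+R'_K\ge I(X_0,U_{<K};U_K),\qquad R'(D)\le\sum_{K\in D}H(U_K)-H(U_D|U_{J(j)\setminus D},Y_j)$$
for all $K$, all $j$ and all $D\subseteq J(j)$. Here $U_{<K}$ denotes the variables preceding $U_K$.

**Corollary 1.** *For the sources of Theorem 1, the optimal broadcast rate is $2\varepsilon\log q$. Every rate obtained from the conditions above is at least*
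$$\frac{M\varepsilon\log q}{1+M(M-1)\varepsilon}.$$

*Proof.* The first statement follows from the syndrome code and the Fano bound in the proof of Theorem 1.

For the second, put $g_K=H(U_K)-R_K-R'_K$. Then $g_K\le H(U_K|X_0,U_{<K})$, so $g(Q)\le H(U_Q|X_0)$ for every $Q$. Also
$$(R+g)(D)\ge H(U_D|U_{J(j)\setminus D},Y_j).$$
Taking $D=J(j)$ gives $R(\mathcal K)\ge a_j$. Taking $D=D_j$, and using that $(U_{J(j)},Y_j)$ determines $X_j$, gives $R(D_j)\ge b_j$. Now apply Lemma 1 with $\ell=1$. ∎

## V. Outer Bounds: Limits on the Loss

### A. Any Network with a Single Helper

**Theorem 2.** *Every single-helper network with $M$ sinks satisfies $\hat C\le MC^*$. Hence, for $M\ge2$, the supremum of $\hat C/C^*$ over such networks with $C^*>0$ lies in $[M/2,M]$.*

*Proof.* We serve the sinks separately, using a standard one-helper converse for each (cf. [4], [5]).

Take a code of length $n$. Suppose that at every sink the conditional entropy of the requested blocks, given the received packets, is at most $n\eta$. By Fano's inequality, $\eta$ can be made arbitrarily small at a cost arbitrarily close to $C^*$.

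Fix $j$. Let $T$ be the collection of helper indices received by $S_j$, and put $r_{ij}=\sum_{K\ni j}R_{i,K}$. Let $t$ be an independent uniform element of $\{1,\dots,n\}$, and define
$$U_j=\big(t,\;T,\;(X_{0,s})_{s<t},\;(X_{\Sigma_j,s})_{s\ne t}\big).$$
Identify the generic source letter with the letter at time $t$. Then $U_j$ depends on that letter only through $X_0$.

For $\Gamma\subseteq\Sigma_j$, write $\Gamma^c=\Sigma_j\setminus\Gamma$. Decodability and the chain rule give
$$\sum_{i\in\Gamma}r_{ij}+\eta\ \ge\ \tfrac1nH(X_\Gamma^n|X_{\Gamma^c}^n,T)\ \ge\ H(X_\Gamma|X_{\Gamma^c},U_j).\tag{5}$$
We also have $nr_{0j}\ge H(T|X_{\Gamma^c}^n)$ and
$$H(T|X_{\Sigma_j}^n)=I(T;X_0^n|X_{\Sigma_j}^n)=nI(U_j;X_0|X_{\Sigma_j}).$$
Therefore
$$\begin{aligned}
r_{0j}+\sum_{i\in\Gamma}r_{ij}+\eta&\ge\tfrac1nH(T,X_\Gamma^n|X_{\Gamma^c}^n)\\
&=H(X_\Gamma,U_j|X_{\Gamma^c})-H(U_j|X_0).
\end{aligned}\tag{6}$$

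Now take $U_{0,\{j\}}=U_j$, generated independently for different $j$ given $X_0$. Take $U_{i,\{j\}}=X_i$ for $i\in\Sigma_j$, and let all other auxiliary variables be constant. Choose $R'$ so that $g_{0,\{j\}}=H(U_j|X_0)$ and all other $g$-terms are zero. Put $R''_{i,\{j\}}=r_{ij}+\eta$ for $i\in\Sigma_j\cup\{0\}$, and set the remaining bin rates to zero.

Condition (1) holds with equality, condition (2) follows from (5) and (6), and (3) is trivial. Since $d(i,\{j\})\le d(i,K)$ whenever $j\in K$, the packets for each sink cost at most as much as the original code, plus $O(\eta)$. Summing over the sinks gives $\hat C\le MC^*$. The lower bound on the supremum is Remark 1. ∎

### B. Nearly Perfect Side Information

We now consider the following single-helper networks.

- Every value in the support of $X_0$ has probability at least $p$.
- Sink $j$ requests two sources, each observed at a node of its own. One is a function $X_j$ of $X_0$. The other, $Y_j$, satisfies $X_0\leftrightarrow X_j\leftrightarrow Y_j$.
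- The node observing $Y_j$ is joined to $S_j$ by an edge of weight zero. The graph is otherwise arbitrary.

Let $W_{ij}$ be the Gács–Körner common part of $X_i$ and $X_j$. Explicitly, join two values of $X_0$ when they give the same $X_i$ or the same $X_j$. Then $W_{ij}$ is the connected component containing $X_0$. It is a function of $X_i$, and also of $X_j$. Define
$$h_j=H(X_j|Y_j),\qquad m_{ij}=\min\{H(W_{ij}|Y_i),H(W_{ij}|Y_j)\}.$$

The relevant prices are
$$c_j=\min\{d(0,\{j\}),d(j,\{j\})\},\qquad c_{ij}=\min\{d(0,\{i,j\}),c_i+c_j\}.$$
They satisfy $\max(c_i,c_j)\le c_{ij}\le c_i+c_j$. Put
$$\Delta_{ij}=c_i+c_j-c_{ij},\qquad B_{ij}=c_ih_i+c_jh_j-\Delta_{ij}m_{ij}.$$

**Theorem 3.** *Consider a network of this class with $M\ge2$. Let $\Lambda=32/p^3$, and let $L\ge1$ be an integer such that $h_j\le\frac12\Lambda^{-L-1}$ for all $j$. Then*
$$\frac{\max_{i<j}B_{ij}}{1+1/L}\ \le\ C^*\ \le\ \hat C\ \le\ \frac1{M-1}\sum_{i<j}B_{ij}.$$
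*In particular, $\hat C\le\frac M2(1+1/L)\,C^*$.*

*Remark 3.* With $X_0$ fixed, we may let $L\to\infty$ as $\max_jh_j\to0$. The networks of Theorem 1 belong to this class, with $p=q^{-2}$ and $h_j=\varepsilon\log q$. The constant $M/2$ is therefore exact in this limit, for every $M\ge2$.

*Remark 4.* For $M=2$, the theorem determines $C^*$ to first order. Consider one broadcast link, with each $Y_j$ an erased copy of $X_j$ with erasure probability $\varepsilon\to0$. The optimal rate is
$$(1+o(1))\,\varepsilon\,[H(X_1)+H(X_2)-H(W_{12})].$$
The converse of [10, Lemma 5(ii)] gives $\varepsilon H(X_1,X_2)$ here. The ratio of the two bounds tends to a limit above one whenever $I(X_1;X_2)>H(W_{12})$.

The converse uses the next lemma, which is proved in Appendix B.

**Lemma 2.** *Under the hypotheses of Theorem 3, let $i\ne j$ and $W=W_{ij}$. Every function $T$ of $X_0^n$ satisfies*
$$(1+1/L)\,H(T)\ \ge\ I(T;X_i^n|W^n,Y_i^n)+I(T;X_j^n|Y_j^n).$$

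*Proof of Theorem 3.*

*Converse.* Fix an achievable tuple and a pair $i\ne j$. Let $R_0$ be the total rate of the helper packets that reach both sinks. Let $R_i$ be the total rate of the packet from $E_i$ and the helper packets that reach $S_i$ but not $S_j$. Define $R_j$ symmetrically.

Fano's inequality gives $R_0+R_i\ge h_i$ and $R_0+R_j\ge h_j$. All these packets together form a function $T$ of $X_0^n$. Apply Lemma 2 to $T$ in both orders, and use $H(X_i|W,Y_i)=h_i-H(W|Y_i)$. Fano's inequality then yields
$$(1+1/L)(R_0+R_i+R_j)\ge h_i+h_j-m_{ij}.$$

The cost is at least $c_{ij}R_0+c_iR_i+c_jR_j$, which equals
$$\Delta_{ij}(R_0+R_i+R_j)+(c_{ij}-c_j)(R_0+R_i)+(c_{ij}-c_i)(R_0+R_j).$$
All three coefficients are nonnegative. Substituting the three rate bounds shows that the cost is at least $B_{ij}/(1+1/L)$.

*Achievability.* Choose the following auxiliary variables and rates $R''$.

- The helper addresses $W_{ij}$ to $\{i,j\}$ at rate $r_{ij}$. Here $r_{ij}=m_{ij}/(M-1)$ if $\Delta_{ij}>0$, and $r_{ij}=0$ otherwise.
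- The cheaper of $E_0$ and $E_j$ addresses $X_j$ to $\{j\}$ at rate $h_j-\sum_{i\ne j}r_{ij}$. This rate is nonnegative because $m_{ij}\le h_j$.
- The node observing $Y_j$ addresses it to $\{j\}$ at rate $H(Y_j)$.

All other auxiliary variables are constant. Choose $R'$ so that every $g$-term is zero. Then (1) and (3) hold, with $\tilde R=0$.

Since $Y_j$ is sent at full rate, it suffices to check (2) with $Y_j$ in the conditioning. If $X_j$ is also in the conditioning, the right side is zero. Otherwise let $(W_{ij})_{i\in I}$ be the common parts in the conditioning. We have
$$\sum_{i\in I}r_{ij}\le H\big((W_{ij})_{i\in I}\,\big|\,Y_j\big),$$
because there are at most $M-1$ terms and each is at most $1/(M-1)$ times the right side. The left side of (2) is therefore
$$h_j-\sum_{i\in I}r_{ij}\ \ge\ H\big(X_j\,\big|\,Y_j,(W_{ij})_{i\in I}\big),$$
as required.

When $\Delta_{ij}>0$ we have $c_{ij}=d(0,\{i,j\})$. The cost is thus
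$$\sum_jc_jh_j-\sum_{i<j}\Delta_{ij}r_{ij}=\frac1{M-1}\sum_{i<j}B_{ij}.$$
The last sum has $M(M-1)/2$ terms, which gives the final assertion. ∎

## VI. Conclusion

With one helper, the cost of the scheme of [1] can be improved by a factor approaching $M/2$, and never by more than $M$. For demands that are functions of a fixed helper source, with free and nearly perfect copies at the sinks, the worst-case factor is asymptotically exactly $M/2$. In that regime the scheme is optimal to first order for any two sinks, while a linear code can serve all $M$ sinks of our example for nearly the price of two. The exact constant for general single-helper networks remains open.

## Appendix A: Proof of Lemma 1

*Shared variables carry little information.* For an upset $Q$, define
$$\sigma(Q)=H(U_Q|X)-g(Q),\qquad \tau(Q)=H(U_Q)-g(Q)=\sigma(Q)+I(X;U_Q).$$
Both functions are submodular, because entropy is submodular and $g$ is additive. Both are nonnegative on upsets by hypothesis. Hence, for upsets $Q$ and $Q'$,
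$$\sigma(Q\cap Q')\le\sigma(Q)+\sigma(Q'),\qquad \tau(Q\cup Q')\le\tau(Q)+\tau(Q').\tag{7}$$
Since $X_j$ is a function of $X$, we also have
$$a_j=\sigma(J(j))+I(X;U_{J(j)}|X_j).$$

Let $i\ne j$ and $Q=J(i)\cap J(j)$. The variables $X_i$ and $X_j$ are independent and determine $X$. Therefore
$$\begin{aligned}
I(X;U_Q)&=I(X_i;U_Q)+I(X_j;U_Q|X_i)\\
&\le I(X_i;U_Q|X_j)+I(X_j;U_Q|X_i)\\
&\le I(X;U_{J(j)}|X_j)+I(X;U_{J(i)}|X_i).
\end{aligned}$$
With the first inequality of (7), this gives $\tau(J(i)\cap J(j))\le a_i+a_j$. The second inequality of (7) then gives
$$\sum_jI(X;U_{P_j})\le\sum_j\tau(P_j)\le\sum_{i<j}(a_i+a_j)=(M-1)\sum_ja_j.\tag{8}$$

*Little information repairs few erasures.* Let $\mathcal E\subseteq\{1,\dots,\ell\}$ be the set of erased positions. It is independent of $(X,U_{\mathcal K})$, and $Y$ is equivalent to the pair $(\mathcal E,X_{\mathcal E^c})$.

Given $\mathcal E=\varnothing$, the variable $Y$ determines $X$. Given any other value of $\mathcal E$, the conditional information $I(X;U_{P_j}|X_{\mathcal E^c})$ is at most $I(X;U_{P_j})$. Since $\Pr(\mathcal E\ne\varnothing)\le\ell\varepsilon$,
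$$H(X_j|U_{P_j},Y)\ge H(X_j|Y)-I(X;U_{P_j}|Y)\ge\ell\varepsilon\big(\log q-I(X;U_{P_j})\big).\tag{9}$$

*Summing over the sinks.* We have $P_j\subseteq D_1\cup\dots\cup D_{j-1}$ and $U_{\mathcal K}\leftrightarrow X\leftrightarrow Y$. The chain rule therefore gives
$$b_j\ge H(X_j|U_{P_j},Y)+H(U_{D_j}|U_{D_1},\dots,U_{D_{j-1}},X)-g(D_j).$$
Summed over $j$, the last two terms equal $H(U_{\mathcal K}|X)-g(\mathcal K)$, which is nonnegative. Now apply (9) and (8). ∎

## Appendix B: Proof of Lemma 2

Take $i=1$ and $j=2$, and put $\delta=\frac12\Lambda^{-L-1}$. We first prove three auxiliary lemmas. Lemmas 3 and 4 use familiar comparisons between entropy and variance, together with a path argument (cf. [20]).

For a probability distribution $\pi$ on a finite set $B$ and a function $\varphi\ge0$, write
$$\operatorname{Ent}_\pi\varphi=\mathbb E_\pi\Big[\varphi\log\frac{\varphi}{\mathbb E_\pi\varphi}\Big],\qquad 
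\operatorname{osc}_B\varphi=\max_{x,x'\in B}\big(\sqrt{\varphi(x)}-\sqrt{\varphi(x')}\big)^2 .$$

**Lemma 3.** *For all such $\pi$ and $\varphi$,*
$$\tfrac12\big(\min_{B}\pi\big)\operatorname{osc}_B\varphi\ \le\ \operatorname{Ent}_\pi\varphi\ \le\ 16\,H(\pi)\operatorname{osc}_B\varphi .$$

*Proof.* The case $\mathbb E_\pi\varphi=0$ is trivial. By homogeneity, assume $\mathbb E_\pi\varphi=1$. Jensen's inequality gives
$$\operatorname{Ent}_\pi\varphi\ge-2\log\mathbb E_\pi\sqrt\varphi\ge1-(\mathbb E_\pi\sqrt\varphi)^2=\operatorname{Var}_\pi\sqrt\varphi .$$
Keeping only the two extreme points in the variance proves the lower bound.

For the upper bound, let $\mu=\max_B\varphi$. Suppose first that $\min_B\varphi<\mu/4$. Then $\operatorname{osc}_B\varphi\ge\mu/4$. Also $\varphi(x)\le1/\pi(x)$, so $\operatorname{Ent}_\pi\varphi\le\mu H(\pi)$, which suffices.

Otherwise $\mu\le4$. Let $x^*$ maximize $\pi$. Then
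$$\operatorname{Ent}_\pi\varphi\le\operatorname{Var}_\pi\varphi\le\mathbb E_\pi(\varphi-\varphi(x^*))^2\le4\mu\,(1-\pi(x^*))\operatorname{osc}_B\varphi .$$
Finally, $1-\pi(x^*)\le-\log\pi(x^*)\le H(\pi)$. ∎

**Lemma 4.** *If $U\leftrightarrow X_0\leftrightarrow Y_1$, then*
$$I(U;X_1|W,Y_1)\le\Lambda\delta\,I(U;X_1|W),\tag{10}$$
$$I(U;X_0|W)\le\Lambda\,[I(U;X_0|X_1)+I(U;X_0|X_2)].\tag{11}$$

*Proof.* Whenever $U\leftrightarrow Z\leftrightarrow V$, we have
$$I(U;Z|V=v)=\sum_u\operatorname{Ent}_{P_{Z|V=v}}\varphi_u,\qquad \varphi_u(z)=P(u|z).$$

For (10), take $Z=X_1$. Let $B_v$ be the set of values of $X_1$ with $W=v$, and put $\Omega=\sum_{u,v}\operatorname{osc}_{B_v}\varphi_u$. For every $v$,
$$P(W=v)\,H(X_1|Y_1,W=v)\le H(X_1|Y_1)\le\delta .$$
The upper bound of Lemma 3 thus gives $I(U;X_1|W,Y_1)\le16\delta\,\Omega$. Every value of $X_1$ has probability at least $p$, so the lower bound gives $I(U;X_1|W)\ge p\,\Omega/2$. Since $32/p\le\Lambda$, this proves (10).

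For (11), take $Z=X_0$, which has $N\le1/p$ values. Call the level sets of $X_1$ and of $X_2$ *fibres*. Two points in a level set $A$ of $W$ are joined by a path whose steps each lie within a fibre. A shortest such path has fewer than $N$ steps and uses no fibre twice. By the Cauchy–Schwarz inequality,
$$\operatorname{osc}_A\varphi_u\le N\sum_{F\subseteq A}\operatorname{osc}_F\varphi_u,$$
where $F$ ranges over fibres. The two bounds of Lemma 3 now give
$$I(U;X_0|W)\le16N\log N\sum_{u,F}\operatorname{osc}_F\varphi_u\le\frac{32N\log N}{p}\,[I(U;X_0|X_1)+I(U;X_0|X_2)].$$
The last coefficient is at most $\Lambda$. ∎

**Lemma 5** (less noisy order [18]). *Let $V$ and $Z$ be the outputs of two memoryless channels with input $X_0$. Suppose $I(U;X_0|V)\le I(U;X_0|Z)$ whenever $U\leftrightarrow X_0\leftrightarrow(V,Z)$. Then $H(T|V^n)\le H(T|Z^n)$ for every function $T$ of $X_0^n$.*

*Proof.* The hypothesis says that $I(U;V)\ge I(U;Z)$. With $U=(T,V^{t-1},Z_{t+1}^n)$,
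$$H(T|V^t,Z_{t+1}^n)-H(T|V^{t-1},Z_t^n)=I(U;Z_t)-I(U;V_t)\le0 .$$
Sum over $t$. ∎

*Proof of Lemma 2.* Let $\mathcal E$ contain each of the positions $1,\dots,n$ independently with probability $\theta$, independently of the sources. Define
$$\Psi(\theta)=H(T|X_{0,\mathcal E^c},W_{\mathcal E},\mathcal E),\qquad 
\Phi_k(\theta)=H(T|X_{0,\mathcal E^c},X_{k,\mathcal E},\mathcal E),\quad k=1,2.$$
Fix $\theta$ with $\Lambda\delta\le\theta\le1/(2\Lambda)$. Each channel introduced below also reveals which of its cases occurred.

*Step 1: replace the side information by erasures.* Let $V=(W,Y_1)$. Let $Z$ equal $W$ with probability $\theta$, and $X_1$ otherwise. Then
$$\begin{aligned}
I(U;X_0|V)&=I(U;X_0|X_1)+I(U;X_1|W,Y_1),\\
I(U;X_0|Z)&=I(U;X_0|X_1)+\theta I(U;X_1|W).
\end{aligned}$$
By (10), Lemma 5 applies. Subtracting $H(T|X_1^n)$ from both sides of its conclusion gives
$$\begin{aligned}
I(T;X_1^n|W^n,Y_1^n)&\le I(T;X_{1,\mathcal E}|X_{1,\mathcal E^c},W_{\mathcal E},\mathcal E)\\
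&\le I(T;X_{1,\mathcal E}|X_{0,\mathcal E^c},W_{\mathcal E},\mathcal E)\\
&=\Psi(\theta)-\Phi_1(\theta).
\end{aligned}\tag{12}$$
The second inequality holds because $X_{0,\mathcal E^c}$ is independent of $X_{1,\mathcal E}$ given $(X_{1,\mathcal E^c},W_{\mathcal E},\mathcal E)$.

*Step 2: split the erasures between the two demands.* Now let $V$ equal $W$ with probability $\theta$, and $X_0$ otherwise. Let $Z$ equal $X_1$ with probability $\Lambda\theta$, $X_2$ with probability $\Lambda\theta$, and $X_0$ otherwise. By (11) and Lemma 5, $\Psi(\theta)\le H(T|Z^n)$.

Let $\mathcal E_k$ be the set of positions at which $Z$ reveals only $X_k$. Given $Z^n$, the variables $X_{0,\mathcal E_1}$ and $X_{0,\mathcal E_2}$ are independent, and together they determine $T$. Hence
$$\begin{aligned}
H(T|Z^n)&=I(T;X_{0,\mathcal E_1},X_{0,\mathcal E_2}|Z^n)\\
&\le I(T;X_{0,\mathcal E_1}|Z^n,X_{0,\mathcal E_2})+I(T;X_{0,\mathcal E_2}|Z^n,X_{0,\mathcal E_1})\\
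&=\Phi_1(\Lambda\theta)+\Phi_2(\Lambda\theta).
\end{aligned}$$
Also $\Phi_2(\Lambda\theta)\le H(T|X_2^n)$. Combining these bounds with (12),
$$I(T;X_1^n|W^n,Y_1^n)\le H(T|X_2^n)+\Phi_1(\Lambda\theta)-\Phi_1(\theta).\tag{13}$$

*Step 3: average over scales.* Apply (13) with $\theta=\Lambda^k\delta$ for $k=1,\dots,L$. All these values lie in the allowed range. The differences of $\Phi_1$ telescope, and $0\le\Phi_1\le H(T)$. Averaging gives
$$I(T;X_1^n|W^n,Y_1^n)\le H(T|X_2^n)+H(T)/L .$$

Finally, $T\leftrightarrow X_2^n\leftrightarrow Y_2^n$ implies
$$I(T;X_2^n|Y_2^n)=H(T|Y_2^n)-H(T|X_2^n)\le H(T)-H(T|X_2^n).$$
Adding the last two inequalities proves the lemma. ∎
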